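# STEP LENGTHS AND SHARP ESTIMATES FOR THE MINIMAL RESIDUAL METHOD ON POSITIVE REAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Strikwerda's method for $(I+S)x=b$, with $S$ skew-symmetric, each step length equals the fraction of the squared residual removed by that step. We study these fractions for the minimal residual method (GMRES), in exact arithmetic, on any real matrix $A$ of order $n$ whose symmetric part is at least $\nu I$, $\nu>0$. Together with a positive semidefinite matrix, they form free coordinates for the Arnoldi matrices of such systems.

Three estimates follow. Two steps reduce the residual at least by the factor $1-\nu/\|A\|$. With $D=\det A/\nu^n$, $k$ steps reduce it at least by the factor $(1-D^{-1/k})^{k/2}$. Finally, $k$ steps reduce it at least by an explicit factor, always less than one, determined by $k$, $\nu$ and $|p(A)r^0|/|r^0|$ for an arbitrary monic polynomial $p$ of degree $k$. Each estimate is attained by a shifted skew-symmetric system, and each has a counterpart for ideal GMRES. For two natural classes of random systems the step lengths are independent beta variables.

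AMS (MOS) Subject Classification: 65F10

Key Words: Minimal Residual Method, Non-symmetric Systems, Sharp Estimates

## SIGNIFICANCE AND EXPLANATION

A matrix is called positive real if its symmetric part is positive definite. The simplest non-symmetric examples have the identity as their symmetric part, and are usually singled out because they admit short recurrences.

We show that they are special for a second reason. Suppose a lower bound for the symmetric part is given, along with either the determinant or the size of some monic polynomial in the matrix applied to the initial residual. Then the slowest possible convergence occurs for one of these simple systems, suitably scaled, and it can be computed exactly. The resulting estimates hold however far the matrix is from normal.

## 1. Introduction

This paper concerns the step lengths of the method which Strikwerda (1981) gave for

$$(I+S)x=b,\qquad S^T=-S. \tag{1.1}$$

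His recurrences are

$$x^{k+1}=x^k+\alpha_kp^k,\qquad r^{k+1}=r^k-\alpha_k(I+S)p^k,\qquad p^{k+1}=r^{k+1}-\beta_kp^k .$$

Like the method of Rapoport (1978), they produce the minimal residual iterates. Their unusual feature is that

$$\beta_k=|r^{k+1}|^2/|r^k|^2,\qquad \alpha_k=1-\beta_k. \tag{1.2}$$

The product of the $\beta_k$ is therefore the reduction in the squared residual. What is the product of the $\alpha_k$? And, since (1.2) makes sense for the minimal residual method on any matrix, what distinguishes (1.1) among all positive real systems?

The product is the reciprocal of a determinant (Theorem 3.1). Moreover, every convergence curve of a positive real system belongs to exactly one tridiagonal system (1.1) in Arnoldi form. Among the Arnoldi matrices with that curve and with symmetric part at least $I$, this one has the least determinant and the least subdiagonal entries (Theorem 3.2). In section 4 these facts give the exact worst case in the three problems described in the abstract.

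Let the symmetric part of $A$ be at least $\nu I$. The classical estimate is Elman's (see Eisenstat et al. 1983),

$$|r^k|/|r^0|\le(1-\nu^2/\|A\|^2)^{k/2}. \tag{1.3}$$

Beckermann et al. (2005) obtained a convergence factor whose distance from one is of order $\nu/\|A\|$, at the price of a leading constant greater than two. Their asymptotic rate is not improved here when only $\nu$ and $\|A\|$ are known. For (1.1) itself, the exact worst case in terms of $\|S\|$ is due to Freund and Ruscheweyh (1986).

The closest superlinear results are those of Moret (1997) and Blechta (2021). Let $s_1\ge s_2\ge\cdots$ be the singular values of $A$. Blechta's Lemma 4.3 bounds $|r^k|/|r^0|$ by the product of the $k$ largest singular values of $I-\nu A^{-1}$, and this gives

$$|r^k|/|r^0|\le\prod_{j=1}^k(1-\nu^2/s_j^2)^{1/2}\le(1-D^{-2/k})^{k/2},\qquad D=\det A/\nu^n. \tag{1.4}$$

Theorem 4.2 replaces $D^2$ by $D$, and no further improvement is possible. Moret's argument also gives $|r^k|\le|p(A)r^0|/\nu^k$ for monic $p$ of degree $k$. That says nothing once the right side exceeds $|r^0|$, whereas Theorem 4.3 is informative, and sharp, for every value of it.

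Some assumption such as positivity is needed. Without one, neither the eigenvalues nor the Ritz values control the convergence (Greenbaum et al. 1996; Duintjer Tebbens and Meurant 2012). Theorem 3.2 is a counterpart, under a constraint on the symmetric part, of the parametrization of Arioli et al. (1998).

For the symmetric conjugate gradient method, the connection between step lengths and determinants goes back to Hestenes and Stiefel (1952). The idea of combining a determinant with the inequality of the means to estimate convergence is due to Kaporin (1994).

## 2. The Method and its Step Lengths

Consider $Ax=b$, where $A$ is real and of order $n$. Throughout, $P=\frac12(A+A^T)$ satisfies

$$(x,Px)\ge\nu|x|^2\quad\text{for all }x,\qquad \nu>0. \tag{2.1}$$

The spectral norm is written $\|\cdot\|$.

Let $r^0\ne0$ be the initial residual, and let $K_k$ be the span of $r^0,\dots,A^{k-1}r^0$, with $K_0=\{0\}$. The residual $r^k$ of the minimal residual method (Saad and Schultz 1986) is the shortest vector in $r^0+AK_k$. Let $d$ be the first index with $r^d=0$. Then $K_d$ is invariant under $A$, and $K_k$ has dimension $k$ for $k\le d$.

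The vector $r^k$ lies in $K_{k+1}$ and is orthogonal to $AK_k$. Hence, for $k<d$, we have the orthogonal sum

$$K_{k+1}=AK_k\oplus\operatorname{span}\{r^k\}, \tag{2.2}$$

and

$$(r^k,Ar^j)=0\ \text{ for } j<k,\qquad (r^k,r^j)=|r^k|^2\ \text{ for } j\le k. \tag{2.3}$$

For (1.1) these are Strikwerda's relations (3.4) and (3.7).

For $0\le k<d$ define $\alpha_k$ and $\beta_k$ by (1.2), and put $\alpha_{-1}=1$. We call the $\alpha_k$ step lengths, whatever the matrix. Set

$$u^k=r^k/|r^k|,\qquad m_k=(u^k,Au^k)\ge\nu .$$

The projection of $u^k$ on $AK_{k+1}$ is $(r^k-r^{k+1})/|r^k|$, and by (2.3) its length is $\sqrt{\alpha_k}$. Thus

$$|(u^k,y)|\le\sqrt{\alpha_k}\,|y|\qquad\text{for } y\in AK_{k+1}. \tag{2.4}$$

Taking $y=Au^k$ shows that $\alpha_k>0$. So $0<\alpha_k<1$ for $0\le k<d-1$, and $\alpha_{d-1}=1$.

Let $v^0,\dots,v^{d-1}$ be the Arnoldi vectors, obtained by orthonormalizing $r^0,Ar^0,\dots$. Let $H_k$ be the matrix with entries $(v^i,Av^j)$, $0\le i,j<k$. It is upper Hessenberg, with subdiagonal entries $h_j=(v^{j+1},Av^j)>0$. For $k<d$ the distance from $A^kr^0$ to $K_k$ is $h_0\cdots h_{k-1}|r^0|$. Consequently

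$$\min_p|p(A)r^0|=h_0\cdots h_{k-1}|r^0|, \tag{2.5}$$

the minimum being over monic polynomials of degree $k$.

## 3. Determinant Relations

We first express the Arnoldi quantities through the $\alpha_k$ and $m_k$. Relation (3.1) below is the familiar plane rotation of GMRES (see Eiermann and Ernst 2001). We derive it because its sign is needed.

### Theorem 3.1

For $0\le k<d-1$,

$$u^{k+1}=\sqrt{\beta_k}\,u^k+(-1)^{k+1}\sqrt{\alpha_k}\,v^{k+1}, \tag{3.1}$$

$$h_k=m_k\sqrt{\frac{\beta_k}{\alpha_{k-1}\alpha_k}}\,. \tag{3.2}$$

For $0\le k<d$,

$$m_k\le\sqrt{\alpha_{k-1}\alpha_k}\,\|A\|, \tag{3.3}$$

$$\alpha_0\cdots\alpha_{k-1}\det H_{k+1}=m_0\cdots m_k. \tag{3.4}$$

In particular, for (1.1) the product $\alpha_0\cdots\alpha_{k-1}$ equals $1/\det H_{k+1}$.

#### Proof of (3.1) and (3.2)

By (2.2), $K_{k+2}$ is the orthogonal sum of $AK_k$ and the lines through $u^k$ and $v^{k+1}$. The unit vector $u^{k+1}$ lies in this space and is orthogonal to $AK_k$. Also $(u^{k+1},u^k)=\sqrt{\beta_k}$ by (2.3). Hence

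$$u^{k+1}=\sqrt{\beta_k}\,u^k+\epsilon_{k+1}\sqrt{\alpha_k}\,v^{k+1},\qquad\epsilon_{k+1}=\pm1 .$$

With $\epsilon_0=1$, it follows that for every $k<d$

$$u^k-\epsilon_k\sqrt{\alpha_{k-1}}\,v^k\in K_k. \tag{3.5}$$

Now $u^{k+1}$ is orthogonal to $Au^k$, and $v^{k+1}$ is orthogonal to $AK_k$. So

$$0=(u^{k+1},Au^k)=\sqrt{\beta_k}\,m_k+\epsilon_k\epsilon_{k+1}\sqrt{\alpha_{k-1}\alpha_k}\,h_k .$$

Since $m_k$ and $h_k$ are positive, $\epsilon_{k+1}=-\epsilon_k$, and both relations follow.

#### Proof of (3.3)

Because $u^k$ is orthogonal to $AK_k$, (3.5) gives

$$m_k=\epsilon_k\sqrt{\alpha_{k-1}}\,(u^k,Av^k).$$

Apply (2.4) with $y=Av^k$.

#### Proof of (3.4)

Let the columns of $U$ be the coordinates of $u^0,\dots,u^k$ in the basis $v^0,\dots,v^k$. By (3.5), $U$ is upper triangular and

$$(\det U)^2=\alpha_0\cdots\alpha_{k-1}. \tag{3.6}$$

The matrix $U^TH_{k+1}U$ has entries $(u^i,Au^j)$. By (2.3) it is upper triangular, with diagonal $m_0,\dots,m_k$. Taking determinants gives (3.4).

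For (1.1) every $m_j$ equals one. This proves Theorem 3.1.

The next theorem shows that the $\alpha_k$ and $m_k$ are subject to no further restrictions. We scale so that $\nu=1$, and write $e_0,\dots,e_{n-1}$ for the coordinate vectors.

### Theorem 3.2

Let $\mathcal H$ be the set of real upper Hessenberg matrices $H$ of order $n$ which have positive subdiagonal entries and whose symmetric part $P$ satisfies $P\ge I$. Apply the method to $H$ with $r^0=e_0$, and let $E$ be the matrix with entries $(u^i,(P-I)u^j)$, $0\le i,j<n$. Then

$$H\mapsto(\alpha_0,\dots,\alpha_{n-2};E)$$

is a bijection from $\mathcal H$ onto the product of $(0,1)^{n-1}$ with the cone of symmetric positive semidefinite matrices.

We have $E=0$ if and only if $H=I+S$ with $S$ skew-symmetric. In that case $S=S(\alpha_0,\dots,\alpha_{n-2})$ is the tridiagonal skew-symmetric matrix with subdiagonal entries

$$a_j=\sqrt{\beta_j/(\alpha_{j-1}\alpha_j)}\,. \tag{3.7}$$

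#### Proof

Here $d=n$ and $v^j=e_j$. By (3.1), the nonsingular matrix $U$ with columns $u^0,\dots,u^{n-1}$ depends only on the $\alpha_j$. The matrix $T=U^THU$ is upper triangular, and

$$T+T^T=2(U^TU+E). \tag{3.8}$$

Thus the $\alpha_j$ and $E$ determine $T$, and hence $H$. So the map is one-to-one.

Conversely, let the $\alpha_j$ and $E$ be given. Define $u^0=e_0$, and define the other $u^j$ by (3.1) with $v^j=e_j$. Let $T$ be the upper triangular solution of (3.8), and put $H=U^{-T}TU^{-1}$. The symmetric part of $H$ is $I+U^{-T}EU^{-1}\ge I$, and

$$(u^i,Hu^j)=0\ \text{ for } i>j,\qquad (u^j,Hu^j)=1+E_{jj}>0 .$$

For $i\ge1$ the vector $e_i$ is a combination of $u^{i-1}$ and $u^i$. Hence $(e_i,Hu^j)=0$ for $i\ge j+2$. Since $u^0,\dots,u^j$ span the same space as $e_0,\dots,e_j$, the matrix $H$ is upper Hessenberg. Expanding $(u^{j+1},Hu^j)=0$ by (3.1) gives

$$H_{j+1,j}=(1+E_{jj})\,a_j>0 .$$

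So $H\in\mathcal H$.

The unit vector $u^k$ lies in $K_{k+1}$ and is orthogonal to $HK_k$. By (2.2), the $k$th residual for $H$ is therefore

$$(e_0,u^k)\,u^k=\sqrt{\beta_0\cdots\beta_{k-1}}\;u^k .$$

Thus $H$ has the given step lengths and the given matrix $E$.

Finally, $E=0$ means $P=I$. A skew-symmetric Hessenberg matrix is tridiagonal, and (3.7) follows from (3.2). This proves Theorem 3.2.

Since $m_j=1+E_{jj}$, the $m_j$ can be any numbers not less than one. For a given convergence curve we conclude:

- The possible determinants in $\mathcal H$ are exactly the numbers $D\ge1/(\alpha_0\cdots\alpha_{n-2})$.
- The possible subdiagonals are exactly those with $h_j\ge a_j$ for all $j$.

The system (1.1) attains all of these lower bounds at once.

## 4. The Rate of Convergence

We begin with an estimate for two consecutive steps. For (1.1) it improves Strikwerda's estimate (4.2) to the value implied by Freund and Ruscheweyh (1986). The new point is that the same value holds for every positive real matrix.

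### Theorem 4.1

Under (2.1), for every $k\ge0$,

$$|r^{k+2}|\le(1-\nu/\|A\|)\,|r^k|. \tag{4.1}$$

For each value of $\nu/\|A\|$ in $(0,1)$, equality holds with $k=0$ for a system (1.1) of order three.

#### Proof

We may assume that $r^{k+2}\ne0$. By the Schwarz inequality,

$$\sqrt{\beta_k\beta_{k+1}}+\sqrt{\alpha_k\alpha_{k+1}}\le1 .$$

By (3.3), the second term is at least $\nu/\|A\|$. This gives (4.1).

For $A=I+S(\alpha,\alpha)$ and $r^0=e_0$ we have $\nu=1$ and $\|A\|^2=1+a_0^2+a_1^2=\alpha^{-2}$. Also $|r^2|/|r^0|=1-\alpha$. This proves Theorem 4.1.

Thus $1-\nu/\|A\|$ is the exact worst-case factor for one cycle of the method restarted every two steps, where (1.3) gives $1-\nu^2/\|A\|^2$.

For the next result, let $\Delta$ be the product of $|\lambda|/\nu$ over the roots $\lambda$ of the minimal polynomial of $A$, counted with multiplicity.

### Theorem 4.2

Assume (2.1). Let $1\le k<d$ and $D_k=\det H_{k+1}/\nu^{k+1}$. Then

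$$|r^k|/|r^0|\le\bigl(1-D_k^{-1/k}\bigr)^{k/2}. \tag{4.2}$$

Equality holds if and only if $H_{k+1}=\nu\,(I+S(\alpha,\dots,\alpha))$ for some $\alpha\in(0,1)$. Moreover,

$$D_k\le s_1\cdots s_{k+1}/\nu^{k+1},\qquad D_k\le\Delta\le\det A/\nu^n. \tag{4.3}$$

For every $k\ge1$ and $D>1$ there is a system (1.1) for which (4.2) is an equality and all the quantities in (4.3) equal $D$.

#### Proof

By (3.4), $\alpha_0\cdots\alpha_{k-1}\ge1/D_k$. Two applications of the inequality of the arithmetic and geometric means give

$$\Bigl(\prod_{j<k}\beta_j\Bigr)^{1/k}\le1-\frac1k\sum_{j<k}\alpha_j\le1-\Bigl(\prod_{j<k}\alpha_j\Bigr)^{1/k}\le1-D_k^{-1/k}.$$

This is (4.2).

Equality holds exactly when $\alpha_0=\dots=\alpha_{k-1}$ and $m_0=\dots=m_k=\nu$. The method applied to $H_{k+1}/\nu$ and $e_0$ has the same first $k$ step lengths. The condition on the $m_j$ says that its matrix $E$ has zero diagonal. Since $E$ is semidefinite, this means $E=0$, and Theorem 3.2 gives the stated form of $H_{k+1}$.

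The first inequality in (4.3) holds because the singular values of a compression of $A$ do not exceed the corresponding singular values of $A$.

For the second, (3.4) gives

$$D_j/D_{j-1}=m_j/(\nu\alpha_{j-1})\ge1 ,$$

so $D_k\le D_{d-1}$. The matrix $H_d$ represents the restriction of $A$ to $K_d$ and has a cyclic vector. Hence its characteristic polynomial divides the minimal polynomial of $A$, which in turn divides the characteristic polynomial of $A$. Every eigenvalue satisfies $|\lambda|\ge\operatorname{Re}\lambda\ge\nu$. Therefore $D_{d-1}\le\Delta\le\det A/\nu^n$.

For the last assertion take $\alpha=D^{-1/k}$, let $A=I+S(\alpha,\dots,\alpha)$ have order $k+1$, and let $r^0=e_0$. Its determinant is $D$ by (3.4), and its minimal and characteristic polynomials coincide. This proves Theorem 4.2.

Note that $D_k^{1/(k+1)}$ is the geometric mean of the moduli of the Ritz values, divided by $\nu$. So for positive real matrices both the Ritz values and the eigenvalues control the convergence, and no condition number of eigenvectors enters.

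The minimal residual method minimizes over polynomials normalized at the origin, while the Arnoldi process minimizes over monic polynomials (see Greenbaum and Trefethen 1994). The next theorem gives the exact bound for the first minimum in terms of the second. For $\Lambda>0$ put

$$\sigma=\sqrt{1+\Lambda^2},\qquad\rho=\Lambda/(1+\sigma).$$

Thus $\rho$ is the convergence factor of Strikwerda's Theorem 4.2, but $\Lambda$ is now a free parameter.

### Theorem 4.3

Assume (2.1), and let $k\ge1$ and $\Lambda>0$. If some monic polynomial $p$ of degree $k$ satisfies

$$|p(A)r^0|\le\nu^k\sqrt{\sigma-1}\,(\Lambda/2)^{k-1}|r^0|, \tag{4.4}$$

then

$$|r^k|/|r^0|\le\sqrt{1-1/\sigma}\;\rho^{k-1}. \tag{4.5}$$

For every $k$ and $\Lambda$ there are a system (1.1) and a polynomial $p$ for which both (4.4) and (4.5) are equalities.

#### Proof

We may assume that $k<d$. Put $\omega_j=2$ for $j<k-1$, and $\omega_{k-1}=1$. By (2.5), (3.2) and $m_j\ge\nu$, the hypothesis implies

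$$\prod_{j<k}\beta_j\,\alpha_j^{-\omega_j}\le(\sigma-1)(\Lambda/2)^{2k-2}. \tag{4.6}$$

We compare with the values

$$\bar\beta_j=\rho^2=\frac{\sigma-1}{\sigma+1}\ \ (j<k-1),\qquad\bar\beta_{k-1}=1-\frac1\sigma,\qquad\bar\alpha_j=1-\bar\beta_j .$$

These satisfy $\bar\beta_j/\bar\alpha_j^2=\Lambda^2/4$ for $j<k-1$, and $\bar\beta_{k-1}/\bar\alpha_{k-1}=\sigma-1$. So they make (4.6) an equality. They also satisfy

$$\omega_j\bar\beta_j/\bar\alpha_j=\sigma-1\qquad\text{for every } j<k. \tag{4.7}$$

Let $\delta_j=\log(\beta_j/\bar\beta_j)$. The function $\log(1-e^t)$ is concave for $t<0$, and its derivative at $t=\log\bar\beta_j$ is $-\bar\beta_j/\bar\alpha_j$. Hence, by (4.7),

$$\omega_j\log(\alpha_j/\bar\alpha_j)\le-(\sigma-1)\delta_j .$$

Taking logarithms in (4.6), we obtain

$$0\ge\sum_{j<k}\bigl(\delta_j-\omega_j\log(\alpha_j/\bar\alpha_j)\bigr)\ge\sigma\sum_{j<k}\delta_j .$$

Thus $\prod\beta_j\le\prod\bar\beta_j$, which is (4.5).

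Equality holds throughout for $A=I+S(\bar\alpha_0,\dots,\bar\alpha_{k-1})$ and $r^0=e_0$, with $p$ the minimizer in (2.5). This proves Theorem 4.3.

The right side of (4.4) increases from $0$ to $\infty$ with $\Lambda$, so the theorem applies to every monic polynomial. A more explicit form is convenient. Let $k\ge2$, suppose that $|p(A)r^0|\le\tau\nu^k|r^0|$ with $\tau>0$, and set

$$c=\max\bigl(\tau^{1/k},\tau^{1/(k-1)}\bigr).$$

Then

$$|r^k|/|r^0|\le\exp\Bigl(-(k-1)\sinh^{-1}\frac1{2c}\Bigr). \tag{4.8}$$

To see this, take $\Lambda=2c$. If $\tau\ge1$, then $c^{k-1}=\tau$ and $\sigma>2$. If $\tau\le1$, then $c^k=\tau$ and $\sigma<3$, so that $\sqrt{\sigma-1}=\Lambda/\sqrt{\sigma+1}\ge c$. In either case (4.4) holds, and $\rho=\exp(-\sinh^{-1}(1/\Lambda))$.

The number $c$ acts as a capacity of $A/\nu$, in the spirit of Halmos (1971); the segment with endpoints $1\pm i\Lambda$ has capacity $\Lambda/2$. The choice $p(z)=z^k$ gives an estimate in which $\|A\|$ is replaced, essentially, by $\|A^k\|^{1/k}$.

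The gain can be large. The proofs of Theorems 3.1 and 4.3 involve only finite Krylov spaces, so they apply to bounded operators on a real Hilbert space. Let $A=I+LV$ with $L\ge1$, where

$$(Vf)(t)=\int_0^tf$$

acts on square integrable functions on $(0,1)$ with values in $\ell^2$. Then $(f,Vf)=\frac12|\int_0^1f|^2\ge0$, so we may take $\nu=1$. Also $\|V^k\|\le1/k!$. With $p(z)=(z-1)^k$ we may take $\tau=(eL/k)^k$, and then $c\le e^2L/k$ for $k\ge2+\log L$. By (4.8), any fixed reduction of the residual takes $O(\sqrt L)$ steps.

On the other hand, $\|A\|$ is of order $L$, and every singular value (approximation number) of $A$ equals $\|A\|$. So (1.3), the first bound in (1.4), and the estimate of Beckermann et al. all call for a number of steps at least of order $L$.

We return to matrices. The polynomial in each of the preceding estimates can be chosen independently of $r^0$. Let

$$G_k=\min\|q(A)\|,$$

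the minimum being over real polynomials of degree at most $k$ with $q(0)=1$. This is the ideal GMRES problem.

### Theorem 4.4

Under (2.1), for $k\ge1$,

$$G_2\le1-\nu/\|A\|,\qquad G_k\le(1-\Delta^{-1/k})^{k/2},$$

and both bounds are attained. If $\|p(A)\|\le\nu^k\sqrt{\sigma-1}\,(\Lambda/2)^{k-1}$ for some monic $p$ of degree $k$, then

$$G_k\le\sqrt{1-1/\sigma}\;\rho^{k-1}.$$

#### Proof

We use the standard passage from vectors to matrices. We have

$$\|q(A)\|^2=\max_Y\operatorname{tr}\bigl(q(A)Yq(A)^T\bigr),$$

where $Y$ ranges over the compact convex set of positive semidefinite matrices of trace one. The trace is continuous, convex in $q$ and linear in $Y$. By the minimax theorem (Sion 1958), the minimum over $q$ and the maximum over $Y$ may be interchanged.

Let $X$ be the square root of a maximizing $Y$. Then $G_k$ is the least Frobenius norm of $q(A)X$. This is the $k$th residual norm of the method for the matrix $I\otimes A$, with a unit initial residual formed from the columns of $X$.

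The matrix $I\otimes A$ satisfies (2.1), has the same minimal polynomial as $A$, and satisfies $\|p(I\otimes A)\|=\|p(A)\|$ for all $p$. Theorems 4.1, 4.2 and 4.3 now give the three bounds. Since $G_k\ge|r^k|/|r^0|$, the examples in Theorems 4.1 and 4.2 attain the first two. This proves Theorem 4.4.

We do not claim that the third bound of Theorem 4.4 is attained for each $k$.

## 5. The case of a symmetric preconditioner

Let $B$ be symmetric positive definite. Suppose that the iterate is chosen in

$$x^0+\operatorname{span}\{(B^{-1}A)^jB^{-1}r^0:\ 0\le j<k\}$$

so as to minimize $|r|_{B^{-1}}=(r,B^{-1}r)^{1/2}$. For $B=P$ this is Strikwerda's algorithm (5.3). Other choices describe the situation where $P$ is inverted only approximately. Let $\nu_B$ be the least eigenvalue of $B^{-1}P$, and put

$$D_B=\det A/(\nu_B^n\det B).$$

### Theorem 5.1

For $k\ge1$,

$$|r^k|_{B^{-1}}/|r^0|_{B^{-1}}\le\bigl(1-D_B^{-1/k}\bigr)^{k/2}. \tag{5.1}$$

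We have $D_B\ge\det A/\det P$, with equality only when $B$ is a multiple of $P$.

For $B=P$, the right side of (5.1) is the exact worst case over all systems of order at least $k+1$ with the given value of $\det A/\det P$. If Strikwerda's algorithm requires all $n$ steps, then its step lengths satisfy

$$\alpha_0\alpha_1\cdots\alpha_{n-1}=\det P/\det A. \tag{5.2}$$

#### Proof

The iteration is the method of section 2 for $B^{-1/2}AB^{-1/2}$. This matrix satisfies (2.1) with $\nu=\nu_B$, so Theorem 4.2 gives (5.1).

Next, $\det(B^{-1}P)\ge\nu_B^n$, with equality only if all eigenvalues of $B^{-1}P$ coincide. This gives the assertion about $D_B$.

For $B=P$ the transformed system has the form (1.1). The example in Theorem 4.2, extended by an identity block if necessary, attains (5.1). Finally, (5.2) follows from (3.4) with $k=n-1$, since $\alpha_{n-1}=1$. This proves Theorem 5.1.

Thus the symmetric part is the symmetric preconditioner for which (5.1) is best.

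## 6. Random Systems

Strikwerda tested his method on random banded matrices. We consider instead two classes of random matrices for which Theorem 3.2 gives the distribution of the whole convergence curve, so that no computation is needed.

The reduction used below is the usual one for tridiagonal random matrix models; see Dumitriu and Forrester (2010) for the skew-symmetric Gaussian case. Independent parameters of a similar kind were found by Killip and Nenciu (2004) for random orthogonal matrices. Exact laws for Krylov methods on Wishart matrices were given by Paquette and Trogdon (2023).

We write $\mathrm{Beta}(a,b)$ for the law on $(0,1)$ with density proportional to $t^{a-1}(1-t)^{b-1}$.

### Theorem 6.1

Let $n\ge2$, let $r^0\ne0$ be fixed, and let $A=2(I+C)^{-1}$.

(a) If $C$ has the Haar distribution on $SO(n)$, then almost surely $A$ has the form $I+S$. The step lengths $\alpha_0,\dots,\alpha_{n-2}$ are independent, and

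$$\alpha_j\sim\mathrm{Beta}\bigl(j+\tfrac12,\ \tfrac12(n-1-j)\bigr).$$

(b) If $C$ is uniformly distributed on the set of real matrices with $\|C\|<1$, then $P>I$. The step lengths $\alpha_0,\dots,\alpha_{n-2}$ are independent, and

$$\alpha_j\sim\mathrm{Beta}\bigl(j+1+\tfrac n2,\ \tfrac12(n-1-j)\bigr).$$

#### Proof

In case (a), $C=(I-S)(I+S)^{-1}$. In this parametrization, Haar measure has density proportional to $\det(I+S)^{-(n-1)}$ on the skew-symmetric matrices (Weyl 1939).

In case (b), $C=2A^{-1}-I$, and $\|C\|<1$ is equivalent to $P>I$. Matrix inversion has Jacobian $(\det A)^{-2n}$ in absolute value.

So in both cases the density is proportional to $(\det A)^{-\mu}$, with $\mu=n-1$ in (a) and $\mu=2n$ in (b). Both laws are invariant under orthogonal similarity, and we may take $r^0=e_0$.

Reduce $A$ to Hessenberg form one column at a time. At stage $j$, the $n-1-j$ entries below the diagonal are replaced by their length $h_j$. The orthogonal similarity which does this preserves Lebesgue measure on the remaining free entries. Hence $d=n$ almost surely, and $H=H_n$ has density proportional to

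$$(\det H)^{-\mu}\prod_{j=0}^{n-2}h_j^{\,n-2-j}. \tag{6.1}$$

In (a) this is a density with respect to $dh$. In (b) it is a density with respect to $dh\,dP$, where $P$ now denotes the symmetric part of $H$; the pair $(h,P)$ is a system of linear coordinates for Hessenberg matrices.

We pass to the coordinates of Theorem 3.2 in two steps. First keep $P$ fixed. By (3.1), $m_j=(u^j,Pu^j)$ depends only on $\alpha_0,\dots,\alpha_{j-1}$. So by (3.2) the Jacobian matrix of $h$ with respect to $\alpha$ is triangular, and

$$dh=\prod_{j=0}^{n-2}\frac{h_j}{2\alpha_j\beta_j}\;d\alpha .$$

Next, in case (b), keep $\alpha$ fixed. The map $P\mapsto E=U^T(P-I)U$ on symmetric matrices has Jacobian $|\det U|^{n+1}$. By (3.6),

$$dP=(\alpha_0\cdots\alpha_{n-2})^{-(n+1)/2}\,dE .$$

Substitute (3.2) and (3.4) in (6.1). The factors $m_j=1+E_{jj}$ depend on $E$ alone, and the domain is a product. The remaining factor is

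$$\prod_{j=0}^{n-2}\alpha_j^{\,\theta_j-1}\,\beta_j^{\,(n-1-j)/2-1},$$

where $\theta_j=\mu-\frac12(2n-3-2j)$ in case (a), and this value is decreased by $\frac12(n+1)$ in case (b). Thus $\theta_j=j+\frac12$ in (a) and $\theta_j=j+1+\frac n2$ in (b). This proves Theorem 6.1.

Since $|r^k|^2/|r^0|^2=\beta_0\cdots\beta_{k-1}$, its mean for $k<n$ is

$$\prod_{j<k}\frac{n-1-j}{n+j}\le e^{-k^2/(2n)}\quad\text{in case (a)},\qquad \prod_{j<k}\frac{n-1-j}{2n+1+j}\le2^{-k}\quad\text{in case (b)}.$$

A fixed reduction in mean square therefore takes $O(\sqrt n)$ steps for the shifted skew-symmetric systems in (a). For the systems in (b) it takes a number of steps bounded independently of $n$.
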